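# Stably invertible formulas for the earth mover's distance are nearly matched by random trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The earth mover's distance (EMD) is often approximated by the $\ell_1$ norm of a linear transform of the difference histogram. Wavelet bases, linear oblivious routings and random trees all give transforms with a stable inverse. We prove that random trees are nearly optimal among such transforms, for every finite ground metric. If a stably invertible transform approximates EMD within a factor $D$, then the ground metric embeds into random dominating trees with expected stretch $O(D\log^2(2D))$. The constant is absolute, and nothing is assumed about dimension, spread or number of bins.

It follows that the Lipschitz functions on an infinite separable metric space form a space isomorphic to $\ell_\infty$ exactly when its finite subsets embed into random trees with uniformly bounded stretch. It also follows that a linear program estimates the optimal stretch of an $n$-point metric within a factor $O((\log\log n)^2)$. Embeddings into $\ell_1$ that have no stable inverse are not covered.

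**Keywords:** Earth mover's distance, stochastic tree embeddings, oblivious routing, Lipschitz-free spaces.

## 1 Introduction

**Formulas for EMD:** Sheorey and Jacobs [22] showed that, for the ground distance $\|x-y\|^s$ with $s<1$ in fixed dimension, EMD is equivalent to a weighted sum of absolute wavelet coefficients. They observe that another representation would serve as well if the sizes of its coefficients characterized the admissible potentials. This raises two questions. Which ground distances have such a representation? How accurate can the best one be?

**Random trees:** There is one general source of formulas. On a tree, EMD is the sum over edges of the length times the net mass that crosses. If a random tree never shortens a ground distance and stretches each by at most $\tau$ in expectation, averaging this formula approximates EMD within a factor $\tau$ [3, 12].

Trees look much more restrictive than general transforms. They use only laminar families of sets, whereas wavelets overlap and cancel. One might expect a carefully designed basis to be far more accurate on some ground metrics.

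**Main result:** We show that this never happens. Let $D(X)$ be the best approximation factor of a stably invertible transform on a finite metric space $X$, and let $\tau(X)$ be the best expected stretch of a random tree. Then

$$D(X)\ \le\ \tau(X)\ \le\ C\,D(X)\log^2\bigl(2D(X)\bigr) \tag{1}$$

for an absolute constant $C$. Stable invertibility means that the difference histogram can be rebuilt from its coefficients using building blocks of transport cost at most one. Every basis formula has this property.

The proof turns the coefficients into weighted cuts, each with a location. A random sample of the cuts approximately locates every bin, and we group bins by estimated location. Where one sampled cut changes the estimate, we join the two resulting groups near the location of that cut. These joints always form a forest. Recursion gives a tree in which the path between two bins has small expected *diameter*. A second rounding gives paths of small expected *length*.

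## 2 Related Work

Embeddings into random trees originate with Alon *et al.* [1] and Bartal [2]. Fakcharoenphol, Rao and Talwar [5] proved that $\tau(X)=O(\log n)$ for $n$ points. Charikar [3] and Indyk and Thaper [12] applied such embeddings to EMD, and their argument gives the first inequality in (1). Kyng, Probst Gutenberg and Rieder [14] obtain tight worst-case guarantees for tree embeddings and for $\ell_1$-oblivious routings. We compare the two optima on each individual metric.

Lower bounds are known for particular spaces. Naor and Schechtman [21] showed that planar EMD with $s=1$ does not embed into $L_1$. Gartland and Ostrovskii [7] and Gartland *et al.* [8] proved sharp logarithmic bounds for grids and some other graphs. These hold for all $L_1$ embeddings. Our bound requires a stable inverse but applies to all ground metrics.

In Banach space theory, difference histograms with the EMD norm form the *Lipschitz-free space* [23]. Godard [9] proved that it embeds isometrically into an $L_1$ space exactly when the ground space is a subset of a real tree. Theorem 2 below is an isomorphic counterpart. Freeman and Gartland [6] showed that free spaces over quasiconformal trees are isomorphic to $L_1$ spaces. Lemma 3 is related to their theorem and to the treatment of outerplanar graphs in [11].

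Krauthgamer and Roughgarden [13] gave instance-wise approximations for random partitions at a single scale. For the value of $\tau(X)$, the best ratio we know of in the literature is the $O(\log n)$ that follows from [5].

We borrow three devices: exponential random shifts as in Miller, Peng and Xu [20], Lepski's rule for choosing among estimates [16], and the capping of masses used to prove Frostman's lemma.

## 3 Theory

We first define the two kinds of approximation (section 3.1). We then convert a transform into cuts (section 3.2) and the cuts into trees (section 3.3). Throughout, $\lesssim$ hides an absolute constant.

### 3.1 Transforms and trees

Let $(M,d)$ be a metric space. A *difference histogram* is a finitely supported function $p$ on $M$ with sum zero. By Kantorovich–Rubinstein duality, its transport cost is

$$\|p\|=\sup\{\langle p,f\rangle:\ f \text{ is 1-Lipschitz}\}.$$

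The completion under this norm is $\mathcal F(M)$. Its dual is $\mathrm{Lip}_0(M)$, the space of Lipschitz functions that vanish at a base point. We use two standard facts [23]. For $X\subset M$, the space $\mathcal F(X)$ is isometrically a subspace of $\mathcal F(M)$. Every $g\in\mathcal F(M)$ with $\|g\|\le1$ can be written as

$$g=\sum_k c_k(\mathbf 1_{u_k}-\mathbf 1_{v_k}),\qquad \sum_k|c_k|\,d(u_k,v_k)\le 2. \tag{2}$$

From now on $X$ is finite, with $n\ge2$ points.

**Definition.** A *$D$-transform* for $X$ consists of countably many functions $\psi_i:X\to\mathbb R$ and elements $g_i\in\mathcal F(M)$ with $\|g_i\|\le1$, for some metric space $M\supset X$, such that every $p\in\mathcal F(X)$ satisfies

$$p=\sum_i\langle p,\psi_i\rangle\,g_i,\qquad \sum_i|\langle p,\psi_i\rangle|\le D\|p\|. \tag{3}$$

We write $D(X)$ for the infimum of $D$ over transforms with $M=X$.

The first condition is the stable inverse. It implies $\|p\|\le\sum_i|\langle p,\psi_i\rangle|$. It suffices to check the second condition for $p=\mathbf 1_x-\mathbf 1_y$.

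A *linear oblivious routing* on a weighted graph is a linear map from $p$ to a flow that meets the demands $p$. If its cost is always within a factor $D$ of the optimum, it is a $D$-transform. So is any formula $\|p\|\le\sum_{i=1}^{n-1}|\langle p,\psi_i\rangle|\le D\|p\|$ with exactly $n-1$ coefficients. Table 1 lists the correspondences.

| | Coefficient $\langle p,\psi_i\rangle$ | Building block $g_i$ |
|---|---|---|
| Basis formula | weighted basis coefficient | dual basis vector |
| Linear routing | length × flow on edge $uv$ | $(\mathbf 1_u-\mathbf 1_v)/\text{length}$ |
| Random tree | probability × length × flow on tree edge $uv$ | $(\mathbf 1_u-\mathbf 1_v)/\text{length}$ |

Table 1: Three kinds of stably invertible transforms.

Consider trees $T$ with vertex set $X$ in which an edge $uv$ has length $d(u,v)$. Their path metrics satisfy $d_T\ge d$. Let $\tau(X)$ be the least $\tau$ for which some random tree of this kind has $\mathbb E\,d_T(x,y)\le\tau\,d(x,y)$ for all $x,y$.

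By a *tree metric* on a set we mean the restriction of the path metric of a weighted tree, which may have extra vertices. Gupta [10] proved that for any tree metric $\rho$ on $X$, some weighted tree with vertex set $X$ has distances between $\rho$ and $8\rho$. If $\rho\ge d$, we can then shorten each edge to its ground distance. Extra vertices therefore cost at most a factor 8.

### 3.2 From coefficients to cuts

A set *separates* two points if it contains exactly one of them.

**Lemma 1.** *Suppose that $X$ has a $D$-transform, and put $K=2D\ge2$. There is a finite family $\Lambda$ of cuts $\lambda$, each with a set $S_\lambda\subset X$, a location $b_\lambda\in X$ and a mass $m(\lambda)>0$, with the following properties.*

*(a) The cuts that separate $x$ and $y$ have total mass at most $K\,d(x,y)$.*

*(b) For every $z\in X$ and $R>0$ there is a function $\theta:\Lambda\to[-2,2]$, vanishing unless $d(b_\lambda,z)\le2R$, such that for all $x,y\in X$,*

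$$\min\{d(x,z),R\}-\min\{d(y,z),R\}=\sum_\lambda m(\lambda)\theta(\lambda)\bigl(\mathbf 1_{S_\lambda}(x)-\mathbf 1_{S_\lambda}(y)\bigr).$$

*Proof.* Expand each $g_i$ as in (2). We obtain countably many edges $e=u_ev_e$ in $M$, of lengths $\ell_e=d(u_e,v_e)>0$, and functions $f_e=c_{ik}\psi_i$ on $X$. They satisfy

$$\mathbf 1_x-\mathbf 1_y=\sum_e\bigl(f_e(x)-f_e(y)\bigr)(\mathbf 1_{u_e}-\mathbf 1_{v_e}),\qquad \sum_e\ell_e|f_e(x)-f_e(y)|\le K\,d(x,y). \tag{4}$$

Consider triples $(e,w,t)$, where $w$ is an endpoint of $e$ and $\min f_e\le t<\max f_e$, with the measure $(\ell_e/2)\,dt$. The set of a triple is $\{f_e>t\}$, and its location is a point of $X$ nearest to $w$. Integration over $t$ gives (a), and shows that the total mass is finite.

For (b), put $h=\min\{d(\cdot,z),R\}$ on $M$. Let $\theta=2(h(u_e)-h(v_e))/\ell_e$ when $w$ is the endpoint strictly nearer to $z$, and let $\theta=0$ otherwise. Pairing (4) with $h$ gives the identity. If $\theta\ne0$, then $d(w,z)<R$, so the location is within $2R$ of $z$.

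Finally, merge triples with the same set and location, adding their masses and averaging $\theta$. □

### 3.3 From cuts to trees

Fix the cuts of Lemma 1. For $x,y\in X$, write

$$\delta_\lambda=d(x,b_\lambda)+d(y,b_\lambda),\qquad \Lambda_r(x,y)=\{\lambda:\ S_\lambda\text{ separates }x,y,\ \ \delta_\lambda\le8r\}.$$

A *cell* is a nonempty set $C\subset X$. The *port* $q_\lambda$ of a cut in $C$ is a fixed point of $C$ nearest to $b_\lambda$. Thus

$$d(x,q_\lambda)\le2\,d(x,b_\lambda)\qquad(x\in C). \tag{5}$$

A *split* of $C$ is a finite forest with the following data.

- Each node $k$ has a cell $C_k\subset C$. These cells may overlap.
- Each $x\in C$ is assigned a node $k(x)$ with $x\in C_{k(x)}$.
- Each edge is marked by a cut whose port lies in the cells at both ends.

A pair $x,y$ is *broken* if $k(x)$ and $k(y)$ are neither equal nor adjacent.

**Lemma 2.** *Every cell $C$ of diameter at most $r$ has a random split into cells of diameter at most $r/2$ such that the following hold for all $x,y\in C$.*

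*(a) The probability that $k(x)$ and $k(y)$ are joined by an edge marked $\lambda$ is $\lesssim m(\lambda)(\ln K)/r$. It is zero unless $\lambda\in\Lambda_r(x,y)$.*

*(b) The probability that the pair is broken is*

$$\lesssim\ \frac{\ln K}{r}\sum_{\lambda\in\Lambda_r(x,y)}m(\lambda)\min\Bigl\{1,\frac{K^5\delta_\lambda}{r}\Bigr\}.$$

The proof is in Appendix A.

A metric $\Delta$ on the vertices of a tree is *monotone* if $\Delta(u',v')\le\Delta(u,v)$ whenever $u'$ and $v'$ lie on the path from $u$ to $v$. The next lemma is proved in Appendix B.

**Lemma 3.** *For every monotone metric $\Delta$ on a finite tree, there is a random tree metric $\rho$ on its vertices with $\rho\ge\Delta$ and $\mathbb E\rho\le2500\,\Delta$.*

We can now prove the main result.

**Theorem 1.** *If a finite metric space $X$ has a $D$-transform, in any ambient space $M$, then $\tau(X)\lesssim D\log^2(2D)$. In particular, (1) holds.*

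*Proof.* The last row of Table 1 gives $D(X)\le\tau(X)$. We prove the other bound in three steps.

**Construction.** Let $r$ range over the integer powers of two. For each cell $C$ of diameter at most $r$, we build a random finite tree. Every vertex has a position in $C$, and every $x\in C$ has a distinguished vertex $v_x$ with position $x$.

If $r$ is less than the smallest distance in $X$, then $C$ is a singleton and we use one vertex. Otherwise, apply Lemma 2. Given the split, build trees for its cells independently, with the bound $r/2$. For each edge of the split, connect the two trees at the distinguished vertices of its port. This gives a forest, which we complete to a tree with arbitrary edges. The vertex $v_x$ is taken from the tree of $k(x)$.

Let $\Delta(u,v)$ be the ground diameter of the set of positions on the path from $u$ to $v$. We abbreviate $\Delta(v_x,v_y)$ to $\Delta(x,y)$.

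**Expected diameter.** For a parameter $N\ge K^5$ and $x\ne y$, put

$$w_r(x,y)=\sum_{\lambda\in\Lambda_r(x,y)}m(\lambda)\min\{1,N\delta_\lambda/r\}.$$

There are at most $\log_2N+4$ powers of two in $[\delta_\lambda/8,N\delta_\lambda]$. Larger values of $r$ contribute a geometric series. Lemma 1(a) therefore gives

$$\sum_r w_r(x,y)\le K(\log_2N+6)\,d(x,y). \tag{6}$$

Let $C_1$ be the sum of the two implicit constants in Lemma 2, and set

$$B=C_1K(\ln K)(\log_2N+6).$$

Choose $N=C_2K^5$, with the absolute constant $C_2\ge1$ large enough that $2B\le N$ for all $K\ge2$. Then $B\lesssim K\ln^2K$.

We claim that the tree built with the bound $r$ satisfies

$$\mathbb E\,\Delta(x,y)\le C_1(\ln K)\sum_{r'\le r}w_{r'}(x,y)\le B\,d(x,y). \tag{7}$$

The second inequality is (6). We prove the first by induction on $r$, the singleton case being trivial. Condition on the split. There are three cases.

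1. If $k(x)=k(y)$, the first bound in (7) applies with $r/2$.
2. If the two nodes are joined by an edge marked $\lambda$, the path runs from $x$ to $q_\lambda$ in one subtree and from $q_\lambda$ to $y$ in the other. By the second bound in (7) for those subtrees, and by (5), its expected diameter is at most $\min\{r,2B\delta_\lambda\}\le r\min\{1,N\delta_\lambda/r\}$.
3. If the pair is broken, the diameter is at most $r$.

By Lemma 2, the last two cases together contribute at most $C_1(\ln K)\,w_r(x,y)$. This proves (7).

**From diameter to length.** Take $C=X$, and contract the edges whose ends have the same position. Then $\Delta$ is a monotone metric on the resulting tree, and $\Delta(x,y)\ge d(x,y)$. Conditionally on this tree, apply Lemma 3. We get a random tree metric $\rho\ge d$ on $X$ with $\mathbb E\rho\le2500B\,d$. Gupta's theorem gives $\tau(X)\le20000B$. □

### 3.4 Why not a hierarchical partition?

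The usual construction cuts a cell of diameter $r$ into pieces and charges about $r$ to every separated pair. On $n$ equally spaced points of a line, this loses a factor of order $\log n$, although $D(X)=1$. The same cut is charged at every scale.

A split avoids this loss by joining the pieces near the cut. The factor $\min\{1,N\delta_\lambda/r\}$ makes each cut pay in full at only $O(\log K)$ scales.

## 4 Which ground distances have a formula?

We first describe the spaces with a dimension-free formula. We then consider computing the optimal factor, and changing the transport problem.

### 4.1 Characterizing potentials by coefficients

A wavelet characterization of Hölder functions is a linear isomorphism between potentials and bounded coefficient sequences. We can now say exactly which separable ground metrics admit such an isomorphism.

**Theorem 2.** *For an infinite separable metric space $M$, the following are equivalent.*

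*(a) $\mathrm{Lip}_0(M)$ is isomorphic to $\ell_\infty$.*

*(b) The numbers $\tau(X)$, over finite $X\subset M$, are bounded.*

*If $M$ is countable and its closed balls are compact, these are also equivalent to:*

*(c) $\mathcal F(M)$ is isomorphic to $\ell_1$.*

*Proof.* Assume (a). A Banach space whose dual is isomorphic to $\ell_\infty$ is an $\mathcal L_1$ space [19]. This means that, for some fixed $D$, every finite-dimensional subspace lies in the span of finitely many vectors $g_i$ with

$$\Bigl\|\sum a_ig_i\Bigr\|\le\sum|a_i|\le D\Bigl\|\sum a_ig_i\Bigr\|$$

for all scalars $a_i$. Apply this to $\mathcal F(X)\subset\mathcal F(M)$. The coordinate functionals give a $D$-transform for $X$, and Theorem 1 gives (b).

Assume (b), with bound $\tau$, and let $X$ contain the base point. A random tree gives a $\tau$-transform with $g_i\in\mathcal F(X)$, and we may take the $\psi_i$ to vanish at the base point. The maps $f\mapsto(\langle g_i,f\rangle)_i$ and $(a_i)\mapsto\sum a_i\psi_i$ factor the identity of $\mathrm{Lip}_0(X)$ through an $\ell_\infty$ space, with norms at most $1$ and $\tau$. By Hahn–Banach, any operator into $\mathrm{Lip}_0(X)$ extends to a larger domain with its norm multiplied by at most $\tau$.

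By separability, $\mathrm{Lip}_0(M)$ is isometric to a subspace of $\ell_\infty$. Extend the restriction maps to operators $P_X:\ell_\infty\to\mathrm{Lip}_0(X)$ of norm at most $\tau$. Take their pointwise limit along an ultrafilter refining the inclusion order on the sets $X$. The limit is a bounded projection onto $\mathrm{Lip}_0(M)$. Every infinite-dimensional complemented subspace of $\ell_\infty$ is isomorphic to $\ell_\infty$ [18], which gives (a).

Duality shows that (c) implies (a). Under the extra hypothesis, $\mathcal F(M)$ is a dual space [4]. An infinite-dimensional separable dual $\mathcal L_1$ space is isomorphic to $\ell_1$ [17], so (a) implies (c). □

Part (c) applies to all infinite, connected, locally finite graphs with unit edge lengths. This includes Cayley graphs of infinite finitely generated groups.

### 4.2 Estimating the optimal stretch

**Corollary 1.** *For an $n$-point metric $X$, a linear program of polynomial size estimates the value $\tau(X)$ within a factor $O(\log^2(2\tau(X)))$, which is $O((\log\log n)^2)$.*

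*Proof.* Fix a base point. The variables are signed unit flows $F_x$ from each $x$ to the base point in the complete graph on $X$. Minimize $D$ subject to

$$\sum_{uv}d(u,v)\,|F_x(uv)-F_y(uv)|\le D\,d(x,y)\qquad(x,y\in X).$$

A feasible solution is a $D$-transform. Conversely, a transform with $M=X$ gives a feasible solution when each $g_i$ is routed optimally. So the optimum is $D(X)$. Now use (1) and the bound $\tau(X)=O(\log n)$ from [5]. □

### 4.3 Other powers and partial histograms

**Corollary 2.** *Suppose that $(X,d)$ has a $D$-transform. Let $\omega$ be concave and increasing, with $\omega(0)=0$. Then $\tau(X,\omega\circ d)\lesssim D\log^2(2D)$.*

*Proof.* Let $T$ attain $\tau=\tau(X,d)$. The metric $\omega\circ d_T$ is monotone and dominates $\omega\circ d$. Concavity gives $\mathbb E\,\omega(d_T)\le\omega(\tau d)\le\tau\,\omega(d)$. Apply Lemma 3, Gupta's theorem and Theorem 1. □

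Thus one transform for $d$ yields formulas for all the costs $d^s$ with $0<s\le1$, uniformly in $s$.

The trees also handle partial EMD, in which a smaller histogram must be moved into a larger one. The sign constraint in its dual has no direct wavelet translation [22, section 4.2]. The feasible transport plans, however, do not depend on the metric. So the expected optimal cost on the random tree lies between the true cost and $\tau$ times the true cost.

## 5 Conclusion and future work

On every finite ground metric, random trees approximate EMD as well as any stably invertible $\ell_1$ transform, up to a factor $O(\log^2(2D))$. In particular, a family of metrics has such transforms with a bounded factor exactly when it has random trees with bounded stretch.

We do not know whether the logarithmic factor is necessary. We also leave open whether, for arbitrary metrics, the stable inverse can be dropped. Our proof uses it only in Lemma 1, to give each cut a location.

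## Appendix A  Proof of Lemma 2

Divide distances and masses by $r$, so that $r=1$. Fix $c\in C$. In this appendix we use only cuts with $d(b_\lambda,c)\le3$. They have $\delta_\lambda\le8$ for every pair in $C$.

For $x\in C$, let $\Phi(x)$ be the set of these cuts that separate $x$ from $c$. Its mass is at most $K$. The symmetric difference $\Phi(x)\triangle\Phi(y)$ consists of the cuts in use that separate $x$ from $y$.

Apply Lemma 1(b) with $R=1$, and change the sign of $\theta(\lambda)$ when $c\in S_\lambda$. For each $z\in C$ we get a function $\theta_z$ with $|\theta_z|\le2$ and

$$d(x,z)=d(c,z)+\sum_{\lambda\in\Phi(x)}m(\lambda)\theta_z(\lambda)\qquad(x\in C). \tag{8}$$

**Samples.** For each *level* $j\ge1$, put

$$a_j=2^{-j-3},\quad u_j=30j\ln K,\quad \alpha_j=\frac{16u_j}{a_j},\quad \gamma_j=\frac{2^{12}Ku_j}{a_j^2},\quad t_j=\alpha_j+\gamma_j.$$

Then $\alpha_1\lesssim\ln K$, $t_1\lesssim K^2$ and $t_j\lesssim K^{5j}$.

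For each cut $\lambda$ and level $j$, draw a Poisson number of *proposals* with mean $\alpha_jm(\lambda)$, and a Poisson number of *measurements* with mean $\gamma_jm(\lambda)$. These objects are the *samples of type $\lambda$*, and we regard them as distinct. For each $z\in C$, also draw an exponential variable $\xi_{j,z}$ of rate $\alpha_j$. All draws are independent. Let $\sigma(x)$ be the set of samples with types in $\Phi(x)$.

We use the Mecke formula [15] in the following form. The expected number of samples with a given property is a sum over types, levels and kinds. Each term is the Poisson mean times the probability that one extra sample of that description, added to the configuration, has the property. For ordered pairs of distinct samples, we add two extra samples and multiply their means.

**Guessing a position.** Let $\sigma$ be a set of samples. Its *candidates* at level $j$ are $c$ and the ports of its level $j$ proposals. Motivated by (8), define

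$$\widehat d_j(z)=d(c,z)+\frac1{\gamma_j}\sum_{\pi}\theta_z(\text{type of }\pi),$$

where $\pi$ runs over the level $j$ measurements in $\sigma$. The *guess* $z_j(\sigma)$ is the candidate that minimizes $\widehat d_j(z)-\xi_{j,z}$. Ties are broken by a fixed order.

Let $E$ be a fixed set of at most two extra samples. We claim that

$$\Pr\bigl[d(z_j(\sigma(x)\cup E),x)>a_j\bigr]\lesssim K^{-25j}. \tag{9}$$

First we look for a candidate within $a_j/2$ of $x$. If $c$ is not one, apply Lemma 1(b) to the pair $c,x$, with $z=x$ and $R=a_j/8$. It shows that cuts in $\Phi(x)$ of total mass at least $a_j/16$ are located within $a_j/4$ of $x$. By (5), their ports are within $a_j/2$ of $x$. The probability that none is proposed is at most $e^{-u_j}$.

Next fix $z$, and let $Y=\widehat d_j(z)-d(x,z)$, computed without $E$. By (8) and the Poisson moment formula,

$$\ln\mathbb E e^{sY}\le 4Ks^2/\gamma_j\qquad(|s|\le\gamma_j/2).$$

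Taking $s=\pm\gamma_ja_j/(128K)$ gives $\Pr[|Y|>a_j/16]\le2e^{-u_j}$. The extra samples change the estimate by at most $4/\gamma_j\le a_j/16$. Also, $\Pr[\xi_{j,z}>a_j/8]\le e^{-u_j}$.

The candidates are independent of the measurements and shifts, and their expected number is at most $3+K\alpha_j$. So, except with probability at most

$$e^{-u_j}\bigl(1+3(3+K\alpha_j)\bigr)\lesssim K^{-25j},$$

a close candidate exists, and every candidate has estimation error and shift at most $a_j/8$. The guess is then within $a_j/2+3a_j/8$ of $x$. This proves (9).

Define the *depth* $J(\sigma,x)$ as the least $J\ge1$ such that $d(z_j(\sigma),x)\le a_j$ for all $j\ge J$. Summing (9) gives

$$\Pr[J(\sigma(x)\cup E,x)\ge l]\lesssim K^{-25(l-1)}\qquad(l\ge1). \tag{10}$$

Almost surely, $\sigma(x)$ and all its finite modifications have finite depth. For these sets, depth will always be measured relative to $x$.

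**Labels.** Put $R_j=2\sum_{i<j}a_i$. The *label* $L(\sigma)$ is the guess $z_i$ with the least index $i$ such that $d(z_i,z_j)\le R_j$ for every $j>i$. This rule depends on $\sigma$ and the shifts, but not on $x$.

Suppose that $J(\sigma,x)\le J$. For $j\ge J$ we have $d(z_j,z_{j+1})\le2a_j=R_{j+1}-R_j$. So the index $J$ qualifies, and a smaller index qualifies exactly when it passes the tests with $j\le J$. This has two consequences.

- **(L1)** $d(L(\sigma),x)\le R_J+a_J\le1/4$.
- **(L2)** Two sets of depth at most $J$ with the same guesses up to level $J$ have the same label. This holds even if their depths refer to different points.

**Stability of labels.** Condition on the samples. By memorylessness of the exponential distribution, the gap between the two best level 1 scores is at most $g$ with probability at most $\alpha_1g$. One measurement moves each score by at most $2/\gamma_1$. Hence, if two sets differ in $P$ proposals and $Q$ measurements at level 1, their first guesses differ with probability at most

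$$P+4\alpha_1Q/\gamma_1. \tag{11}$$

For a sample $\pi$, write $\sigma_\pi^+(x)=\sigma(x)\cup\{\pi\}$ and $\sigma_\pi^-(x)=\sigma(x)\setminus\{\pi\}$. Call $\pi$ *pivotal for $x$* if these two sets have different labels.

A pivotal sample of level 1 must change the first guess. By (L2), a pivotal sample of level $j\ge2$ forces one of the two depths to be at least $j$. The Mecke formula, (10) and (11) give

$$\mathbb E\,\#\{\text{samples of type }\lambda\text{ pivotal for }x\}\lesssim m(\lambda)\Bigl(\alpha_1+\sum_{j\ge2}t_jK^{-25(j-1)}\Bigr)\lesssim m(\lambda)\ln K. \tag{12}$$

Similarly, suppose that $\sigma(x)$ and $\sigma(y)$ have different labels. Then their first guesses differ, or they differ in a sample whose level is at least 2 and at most the larger of their depths. The same calculation gives

$$\Pr[L(\sigma(x))\ne L(\sigma(y))]\lesssim m\bigl(\Phi(x)\triangle\Phi(y)\bigr)\ln K. \tag{13}$$

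**The split.** A *hinge* is a sample that is pivotal for its own port. By (12), the set $H$ of hinges is almost surely finite. Define

$$\operatorname{key}(\sigma)=\bigl(L(\sigma),\ \sigma\cap H\bigr).$$

Assign $x$ to the node $k(x)=\operatorname{key}(\sigma(x))$. For each hinge $\pi$, of type $\lambda$, include the two nodes $\operatorname{key}(\sigma_\pi^\pm(q_\lambda))$ and join them by an edge marked $\lambda$. The cell of a node consists of the points assigned to it and the ports of its incident edges. By (L1), these all lie within $1/4$ of the node's label, so the cell has diameter at most $1/2$.

This graph is a forest. Crossing the edge of $\pi$ changes whether $\pi$ belongs to the second component of the key, and no other edge changes this. So that edge lies on no cycle.

If the edge of $\pi$ joins $k(x)$ to $k(y)$, then $\pi\in\sigma(x)\triangle\sigma(y)$. Part (a) of the lemma now follows from (12), applied at $q_\lambda$.

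**Interference between samples.** Fix $x,y$. For a sample $\pi$ with port $q$, let $J_\pi$ be the largest depth among the six sets

$$\sigma_\pi^\pm(x),\qquad\sigma_\pi^\pm(y),\qquad\sigma_\pi^\pm(q).$$

Call $\pi$ *active* if its level is at most $J_\pi$. By (L2), every hinge is active. For a set $W$ of cuts, call $\pi$ *$W$-crowded* if it is active and some other sample with type in $W$ is a hinge or has level at most $J_\pi$. We claim that

$$\mathbb E\,\#\{W\text{-crowded samples of type }\lambda\}\lesssim K^4\,m(\lambda)\,m(W). \tag{14}$$

Apply the Mecke formula to $\pi$ and the other sample $\pi'$. Let their levels be $j$ and $j'$, and let $q'$ be the port of $\pi'$. The event forces one of the six sets above, or one of $\sigma_{\pi'}^\pm(q')$, to have depth at least $\max\{j,j'\}$. Each of these eight sets has the form covered by (10), with a fixed $E\subset\{\pi,\pi'\}$. So the expectation is

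$$\lesssim m(\lambda)m(W)\sum_{j,j'}t_jt_{j'}K^{-25(\max\{j,j'\}-1)}\lesssim m(\lambda)m(W)\Bigl(K^4+\sum_{l\ge2}K^{10l-25(l-1)}\Bigr).$$

This proves (14).

**Broken pairs.** Put $W_0=\Phi(x)\triangle\Phi(y)$. Call a cut in $W_0$ *near* if $\delta_\lambda\le K^{-5}$, and *far* otherwise.

*Case 1: $d(x,y)>K^{-5}$.* All cuts in $W_0$ are far. Different keys require different labels or a hinge with type in $W_0$. By (12) and (13), this has probability $\lesssim m(W_0)\ln K$, as required.

*Case 2: $d(x,y)\le K^{-5}$.* Here $m(W_0)\le K^{-4}$. Suppose that the pair is broken. Its keys differ, so $\sigma(x)\triangle\sigma(y)$ contains an active sample $\pi$. Indeed, if the labels differ this follows from (L2), and otherwise the two sets differ in a hinge. By symmetry, assume that $\pi\in\sigma(x)$. Let $\lambda$ be its type and $q$ its port.

Suppose first that $\lambda$ is near. Let $W_\lambda$ be the set of cuts that separate $q$ from $x$ or from $y$. By Lemma 1(a) and (5), $m(W_\lambda)\le2K\delta_\lambda$.

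Assume that $\pi$ is not $W_\lambda$-crowded. Then $\sigma(x)$ and $\sigma_\pi^+(q)$ contain the same hinges and agree up to level $J_\pi$, so by (L2) they have the same key. The same holds for $\sigma(y)$ and $\sigma_\pi^-(q)$. Since $k(x)\ne k(y)$, the keys of $\sigma_\pi^\pm(q)$ differ, which makes $\pi$ a hinge. Its edge joins $k(x)$ to $k(y)$, a contradiction. Thus $\pi$ is $W_\lambda$-crowded. By (14), the expected number of such samples of type $\lambda$ is $\lesssim m(\lambda)K^5\delta_\lambda$.

Suppose next that $\lambda$ is far. If $\pi$ is not $W_0$-crowded, then $\sigma(y)$ and $\sigma_\pi^-(x)$ have the same key. So the keys of $\sigma_\pi^\pm(x)$ differ, and $\pi$ is a hinge or is pivotal for $x$. By (12) and (14), the expected number of samples of type $\lambda$ that are $W_0$-crowded, are hinges or are pivotal for $x$ is

$$\lesssim m(\lambda)\bigl(K^4m(W_0)+\ln K\bigr)\lesssim m(\lambda)\ln K.$$

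Summing over near and far cuts proves part (b). □

## Appendix B  Proof of Lemma 3

We shortcut the tree at increasing scales. Each edge has a budget, and the expected cost of a shortcut is paid by a decrease in the budgets.

**Clusters.** Root the tree. Choose $r_0>0$ smaller than every nonzero distance, and put $r_j=6^jr_0$. Let $V_0$ be the whole vertex set. Form $V_j\subset V_{j-1}$ by keeping the root and scanning downwards. A vertex of $V_{j-1}$ is kept if its distance from its nearest kept proper ancestor exceeds $r_j$.

The level $j$ *cluster* with *top* $t\in V_j$ consists of the vertices whose path to the root first meets $V_j$ at $t$. Clusters are connected and nested across levels. Every vertex is within $r_j+r_{j-1}+\dots\le2r_j$ of its top.

By monotonicity, a descending path whose ends are at distance at most $r_j$ contains at most one vertex of $V_j$. It therefore meets at most two level $j$ clusters.

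**Budgets.** We define deterministic edge weights $\ell_j$, and write $\ell_j(u,v)$ for their sum along a path. Start with $\ell_0(e)=\Delta(e)$. In a level $j$ cluster with top $t$, put $h(v)=\ell_{j-1}(t,v)$, and choose the new weights so that

$$\ell_j(t,v)=\min\{h(v),6r_j\}. \tag{15}$$

Edges between clusters keep the weight $\Delta(e)$. On every edge, $0\le\ell_j\le\ell_{j-1}$.

**Random metrics.** Let $\rho_0$ be the path metric of $\ell_0$. We construct tree metrics $\rho_j\ge\Delta$. Each is obtained from tree metrics on the level $j$ clusters by joining them along the original edges, with lengths $\Delta(e)$. We maintain the invariant

$$\mathbb E\rho_j(t,v)\le\ell_j(t,v)\qquad\text{for }v\text{ in the level }j\text{ cluster with top }t. \tag{16}$$

This is trivial for $j=0$. When $u$ is an ancestor of $v$, it implies

$$\mathbb E\rho_j(u,v)\le\ell_j(u,v)+12r_j, \tag{17}$$

and the additive term can be omitted if $u\in V_j$. Indeed, for $u\in V_j$ we sum (16) along the path. For other $u$ we first go to the top of its cluster, which adds at most twice $6r_j$.

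To pass from $j-1$ to $j$, fix a level $j$ cluster with top $t$, and write $r=r_j$. Draw $U$ uniformly from $[0,r)$, independently of $\rho_{j-1}$. Place thresholds at $6r+U+ir$ for $i=0,1,2,\dots$. Delete an edge from a parent $u$ to a child $v$ if $(h(u),h(v)]$ contains a threshold. This divides the cluster into pieces. Define

$$s(v)=\begin{cases}\rho_{j-1}(t,v)&\text{if }v\text{ is in the piece containing }t,\\ 2r+\rho_{j-1}(t',v)&\text{if }v\text{ is in a piece with top }t'\ne t.\end{cases}$$

Keep the metric $\rho_{j-1}$ within each piece. Between different pieces, put $\rho_j(u,v)=s(u)+s(v)$. This is a tree metric: realize each piece by its own tree, and join each $t'$ to $t$ by an edge of length $2r$. It dominates $\Delta$ because $\Delta(t,t')\le2r$.

Condition on $U$, and use (17) at level $j-1$. In the piece containing $t$, we have $\mathbb Es(v)\le h(v)\le7r$, since $t\in V_{j-1}$. In any other piece, $h$ varies by at most $r$, so

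$$\mathbb Es(v)\le2r+r+12r_{j-1}=5r.$$

These bounds give (16) when $h(v)\le6r$ or $h(v)\ge7r$. If $h(v)=6r+z$ with $0<z<r$, then

$$\mathbb Es(v)\le\Bigl(1-\frac zr\Bigr)(6r+z)+\frac zr\,5r=6r-\frac{z^2}{r}\le6r.$$

Thus (16) holds at level $j$.

**Expected stretch.** Let $u$ be a proper ancestor of $v$, and let $k$ be least with $r_k\ge\Delta(u,v)$. Then $r_k<6\Delta(u,v)$. The path meets at most two level $k$ clusters, and an edge between them has length at most $r_k$. So (15) and (17) give

$$\ell_k(u,v)\le13r_k,\qquad\mathbb E\rho_k(u,v)\le25r_k.$$

For $j>k$, consider the part of the path inside one level $j$ cluster, running from $u'$ to $v'$. Its ends fall in different pieces only if $(h(u'),h(v')]$ contains a threshold. By (15), this has probability at most

$$\frac{\ell_{j-1}(u',v')-\ell_j(u',v')}{r_j}.$$

Given any such value of $U$, the expected new distance is at most $14r_j$. Otherwise the distance is unchanged. Both $\rho_{j-1}$ and $\rho_j$ are additive across edges between level $j$ clusters, so

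$$\mathbb E\rho_j(u,v)\le\mathbb E\rho_{j-1}(u,v)+14\bigl(\ell_{j-1}(u,v)-\ell_j(u,v)\bigr).$$

Let $\rho=\rho_j$ for a fixed level with $r_j\ge\operatorname{diam}\Delta$. The increments telescope:

$$\mathbb E\rho(u,v)\le(25+14\cdot13)\,r_k\le1242\,\Delta(u,v).$$

For an arbitrary pair, pass through the lowest common ancestor. Monotonicity gives $\mathbb E\rho(u,v)\le2484\,\Delta(u,v)$. □
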